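# Processor Allocation and Convergence Rate of Parallel Global and Local Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Global and Local Optimization (PGLO) divides the design space into regions and uses a penalized expected improvement to decide which regions receive processors. Its existing analysis concerns whether every region is selected infinitely often. We ask how often. For Matérn local models, exact observations and regional minima that are not too sharp, the number of visits to a region grows polynomially, with an exponent governed by the squared range of the objective in that region. The value of the regional minimum does not enter our bounds, and the best region can be starved. We then show that the worst-case error after $N$ evaluations has exact order $(\log N)^{-1/2}$, for every dimension $d$, smoothness $\nu$ and number of processors. With noise, we obtain the same rate up to iterated logarithms for the one-dimensional exponential model. Counting earlier global candidates in the penalty restores the noise-free minimax rate $N^{-\nu/d}$ at no simulation cost.

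*Keywords:* Parallel global optimization; Bayesian optimization; global and local search; budget allocation; convergence rate

## 1 INTRODUCTION

Simulation models that support real-time decisions must be optimized with limited computing time, and their responses often have many local minima. The task is to minimize $f(x)=\mathbb E[y(x)]$ over a compact set $\mathbb X\subset\mathbb R^d$, where $y(x)$ is the simulation output. When several processors run local searches in different parts of $\mathbb X$, the algorithm must keep deciding which parts deserve them.

Wang et al. (2022) proposed PGLO for this purpose, building on the serial algorithm of Meng et al. (2022). A global stage assigns processors to regions. Its criterion is the expected improvement (EI) of a coarse model, multiplied by a penalty on the number of nearby design points. A local stage then starts direct searches at points chosen by the modified EI of Quan et al. (2013). The consistency argument of Wang et al. has two steps: each region is selected infinitely often, and such a region is sampled densely. To our knowledge, neither the frequency of selection nor the convergence rate has been determined.

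More is known about EI itself. With exact observations and a Matérn model of smoothness $\nu$, its design is dense (Vazquez and Bect, 2010). The minimax error is of order $N^{-\nu/d}$ (Bull, 2011), and EI attains this order for every $\nu$ (Vazquez and Petit, 2026). Among finitely many noisy alternatives, EI samples the inferior ones only logarithmically often (Ryzhov, 2016). On continuous domains with sharp optima, it can instead spend a fixed fraction of its budget far from the optimum (J. Wang et al., 2026; Liu, 2026). For partitioned models, Dondjio and Karvonen (2026) give regional sample sizes that suffice to bring the local EI values below a common level, under assumed decay rates. None of these works treats a selection rule that reacts to the density of the design.

This work makes three contributions.

1. We bound the growth exponent of each region's number of visits from above and below. The bounds depend on how much $f$ varies within the regions, and not on which region is best (Theorem 1).
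2. We prove that the worst-case error of PGLO has exact order $(\log N)^{-1/2}$ (Theorem 2). A guaranteed error $\varepsilon$ thus costs $\exp(\Theta(\varepsilon^{-2}))$ evaluations, while EI alone needs polynomially many. Theorem 3 treats a noisy case.
3. We show that one change to the penalty restores the minimax rate (Theorem 4).

Section 2 gives an example and the background. Section 3 specifies the algorithm, and Section 4 states the main results. Section 5 presents the modification and Section 6 summarizes.

## 2 Background and basics

### 2.1 Motivating example for the allocation question

Let $\mathbb X=[0,2]$, with regions $D_1=[0,1)$ and $D_2=[1,2]$. Take a smooth $\varphi$ with values in $[0,1]$ that is supported in $[0.1,0.9]$ and equals one on $[0.2,0.8]$. For $H>0$, consider

$$f(x)=H\varphi(x)-\varphi(x-1). \tag{1}$$

The first region contains a hill and the second a valley. Every point of $D_2$ is at least as good as every point of $D_1$. Nevertheless, Theorem 1 shows that $D_2$ is selected in at most $t^{\Gamma/H^2+o(1)}$ of the first $t$ iterations, where $\Gamma$ does not depend on $H$.

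Informally, the reason is as follows. After $n$ visits to a region, the largest local EI is a negative power of $n$. At a point lying $H$ above the regional minimum, the EI is roughly $\exp(-H^2/2s^2)$, where $s$ is the predictive standard deviation. The local stage therefore samples high ground only until $s\approx H/\sqrt{\log n}$, which takes about $(\log n/H^2)^{d/(2\nu)}$ points. The global stage sees a sparse neighborhood there and sends more processors to the region, but they work on its low ground. The sparsest neighborhoods of different regions are balanced only when $\log n$ is proportional to $H^2$.

### 2.2 Direct Search Methods

A *thread* is one processor's search within one iteration. We need only that it is local.

**Assumption 1.** A thread started at $x\in D_k$ evaluates at most $w$ points, including $x$, all in $D_k$. Each of them lies within distance $\rho$ of some $x'\in D_k$ with $f(x')\le f(x)$.

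With exact observations, pattern search (Torczon, 1997) restricted to $D_k$ satisfies this condition: $x'$ is the poll center and $\rho$ is the largest poll step. With or without noise, so does any thread in $D_k$ that stays within $\rho$ of its start.

### 2.3 Additive Global and Local Gaussian Process (AGLGP) Model

The AGLGP model (Meng and Ng, 2015) first fits a global trend through inducing points. It then applies kriging to the residuals in each region. For $x\in D_k$,

$$
\begin{aligned}
\hat y_g(x)&=\mu+\mathbf g'\mathbf Q_m^{-1}\mathbf G_{mn}(\boldsymbol\Lambda+\boldsymbol\Sigma)^{-1}(\bar{\mathbf y}-\mu\mathbf 1),\\
\hat s_g^2(x)&=\sigma^2-\mathbf g'\mathbf G_m^{-1}\mathbf g+\mathbf g'\mathbf Q_m^{-1}\mathbf g,\\
\hat y(x)&=\hat y_g(x)+\mathbf l'(\mathbf L+\boldsymbol\Sigma)^{-1}(\bar{\mathbf y}-\hat{\mathbf y}_g).
\end{aligned}\tag{2}
$$

Here $\bar{\mathbf y}$ holds the sample means, and the diagonal matrix $\boldsymbol\Sigma$ holds their variances. The arrays $\mathbf G_m$, $\mathbf G_{mn}$ and $\mathbf g$ hold the global covariances of the inducing points with themselves, with the design and with $x$. The diagonal matrix $\boldsymbol\Lambda$ holds the values of $\Lambda(x)=\sigma^2-\mathbf g'\mathbf G_m^{-1}\mathbf g$ on the design, and $\mathbf Q_m=\mathbf G_m+\mathbf G_{mn}(\boldsymbol\Lambda+\boldsymbol\Sigma)^{-1}\mathbf G_{nm}$. The last line of (2) uses only the design points in $D_k$, with local covariances $\mathbf L$ and $\mathbf l$.

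We use Matérn local covariances of smoothness $\nu>0$. Gaussian local covariances are excluded because EI can then fail to be consistent (Yarotsky, 2013). Let $\mathcal H$ be the space of restrictions to $\mathbb X$ of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. Up to equivalence of norms, it is the reproducing kernel Hilbert space of these covariances. For a finite set $A$, define

$$s(x;A)=\sup\{|g(x)|:\ \|g\|_{\mathcal H}\le1,\ g=0\text{ on }A\}.$$

When the covariance parameters lie in a compact set, the noise-free local kriging standard deviation $\hat s_z$ satisfies, for a fixed $\chi\ge1$,

$$s(x;A)/\chi\le\hat s_z(x;A)\le\chi\, s(x;A). \tag{3}$$

## 3 Parallel Global and Local Optimization (PGLO)

Table 1 collects the notation, and Algorithm 1 restates the procedure of Wang et al. (2022). A *visit* to a region is an iteration in which it receives at least one processor. We write $B(x,r)$ for a closed ball, and $E(u,s)=\mathbb E(u+sZ)^+$ with $Z$ standard normal.

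**Table 1: Key notation**

| Symbol | Definition |
|---|---|
| $D_1,\dots,D_K$ | the local regions |
| $q$ | the number of processors |
| $N_t$ | the number of design points after $t$ iterations, with repetitions; $n_0+qt\le N_t\le n_0+qwt$ |
| $T_k(t)$ | the number of visits to $D_k$ in the first $t$ iterations |
| $n_a(x)$ | the number of design points in $B(x,a)$ |
| $\Delta(x)$ | $f(x)-\inf_{D_k}f$, for $x\in D_k$ |
| $\mathrm{err}_t(f)$ | $f(\hat x_t)-\min_{\mathbb X}f$, where $\hat x_t$ has the least sample mean |

**Algorithm 1: PGLO**

- *Step 1 (Initialization).* Evaluate $n_0$ points and fit (2).
- *Step 2 (Global Search Stage).* Select $q$ global candidates. Give each region one processor for each candidate it contains.
- *Step 3 (Local Search Stage).* For each processor, select a starting point in its region and run a thread.
- *Step 4 (Allocation Stage).* Add replications and refit (2). Return to Step 2, or stop and report $\hat x_t$.

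Each selection need only attain half the supremum of its criterion. Tie-breaking rules and internal random seeds are fixed in advance.

### 3.1 Global Search Stage

The candidates are selected one after another by maximizing over $\mathbb X$

$$gEI(x)=E\big(y_{gmin}-\hat y_g(x),\hat s_g(x)\big)\,\pi(n_a(x)),\qquad \pi(n)=\frac1{1+e^{n/v-5}}. \tag{4}$$

Here $y_{gmin}$ is the least global prediction at an inducing point, and $a,v>0$ are fixed. Earlier candidates of the same iteration act as provisional observations and may be counted in $n_a$. They are not selected again, which is how we formalize the rule of Wang et al. for repeated candidates. Candidates only determine the allocation and are not themselves evaluated.

### 3.2 Parallel Local Search Stage

Let $A$ be the design in $D_k$ and $y^k_{min}$ its least sample mean. The starting points are selected one after another by maximizing over $D_k$

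$$mEI(x)=E\big(y^k_{min}-\hat y(x),\ \hat s_z(x;A\cup P)\big), \tag{5}$$

where $P$ holds the starting points already selected in this visit. This is the kriging believer rule (Ginsbourger et al., 2010): pending points reduce the variance and leave the predictor unchanged.

### 3.3 Allocation Stage

We consider two cases.

**Assumption 2.** One of the following holds.

(D) Observations are exact, and $d$ and $\nu$ are arbitrary.

(S) We have $d=1$ and $\nu=1/2$, so the local covariances are exponential. The noise is independent and Gaussian, with known bounded variance $\sigma_\epsilon^2(x)$. After iteration $t$, every design point has at least $\kappa t$ replications, for a fixed $\kappa>0$.

Case (S) covers the linear schedule $0.05N_t$ of Wang et al. Further replications may be allocated by any rule.

## 4 Allocation and Convergence Rate of the PGLO Algorithm

The following conditions, together with Assumptions 1 and 2, hold throughout.

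**Assumption 3.**

(a) The compact convex set $\mathbb X$ is partitioned into $K\ge2$ convex regions. Each contains an initial design point and, in its interior, a closed ball of a fixed radius $b>a+\rho$.

(b) The global covariance is Gaussian, or Matérn of smoothness at least $\nu$, with at most $m$ inducing points in $\mathbb X$. The inducing points and all variance and lengthscale parameters may be refitted, the parameters within a fixed compact subset of $(0,\infty)$.

(c) The objective $f$ belongs to $\mathcal H$.

(d) For a constant $M$, we have $|y_{gmin}-\hat y_g|\le M$ in (4), and the trend used in $\hat y$ satisfies $\|\hat y_g\|_{\mathcal H}\le M$.

Part (d) can be enforced by bounding $\mu$ and the coefficients of the trend. Its first half is also used by Wang et al. (2022, Appendix B). Its second half is an additional safeguard, and Proposition 1 shows that it does not cause the slow convergence.

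Two quantities describe the variation of $f$ in a region:

$$H_k=\sup_{D_k}\Delta,\qquad h_k=\sup_{B(x,b)\subset D_k}\ \min_{B(x,b)}\Delta .$$

Thus $H_k$ is the range of $f$ in $D_k$, and $h_k\le H_k$ is the greatest height sustained over a ball of radius $b$.

In case (D), we say that $D_k$ has a *blunt minimum* if $\Delta(x)\le C|x-x^*|^\beta$ on $D_k$ for some $x^*\in\overline{D_k}$ and some $\beta>\nu$. For $\nu<2$, this holds whenever $f$ is $C^2$ and its regional minimum is interior. For every $\nu$, it holds if $\Delta$ vanishes on an open ball in $D_k$. In case (S), we use the term only for this last condition.

Constants may change from line to line. Those written $\gamma,\Gamma$ depend only on $d,\nu,\beta,a,w,\chi$ and the regions. Those written $c,C$ may also depend on $f$ and the other settings. In case (S) they may be random, and statements hold almost surely. In case (D), the constants and thresholds in Lemmas 1 and 3 depend on $f$ only through a bound on $\|f\|_{\mathcal H}$. Put

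$$\omega_n=n^{-\nu/d}\ \text{ in case (D)},\qquad \omega_n=\sqrt{(\log n)/n}\ \text{ in case (S)}.$$

The analysis has three parts. Lemma 1 measures what $n$ visits achieve in a region. In case (D), its part (a) is the rate of Vazquez and Petit (2026), adapted to the present setting.

**Lemma 1.** *Let $A_n$ be the design in $D_k$ after $n$ visits. Fix $H>0$ with $H\ge H_k$. For all large $n$ and all $x\in D_k$:*

(a) $\min_{A_n}\Delta\le C\omega_n$;

(b) $s(x;A_n)\le\Delta(x)+C\omega_n$;

(c) $s(x;A_n)\le\Gamma H/\sqrt{\log n}$, *and* $|A_n\cap B(x,a)|\ge\gamma(\log n/H^2)^{d/(2\nu)}$.

Lemma 2 shows that high ground receives no more points than this, up to a constant factor.

**Lemma 2.** *Suppose that $D_k$ has a blunt minimum and $0<h<h_k$. There is a ball of radius $b-\rho$ in $D_k$ that, after $n$ visits, contains at most*

$$C+\Gamma(\log n/h^2)^{d/(2\nu)}$$

*design points, counted with repetitions. In case (S), replace $\Gamma$ by $C$.*

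Lemma 3 shows that the global stage follows the sparsest neighborhood. Let $\ell_t$ be the least number of design points, after $t$ iterations, in a ball $B(x,b-\rho)$ with $x\in\mathbb X$.

**Lemma 3.** (a) *Every global candidate $x^g$ of iteration $t+1$ satisfies $n_a(x^g)\le\ell_t+C$.*

(b) *For every $k$ and all large $t$, we have $T_k(t)\ge c(\log t)^{d/(2\nu)}$.*

The three lemmas give the allocation law.

**Theorem 1.** *In case (D), suppose that $D_j$ has a blunt minimum and $h_j>0$. Then, for every $k$,*

$$\limsup_{t\to\infty}\frac{\log T_k(t)}{\log T_j(t)}\le\Gamma\,\frac{H_k^2}{h_j^2}. \tag{6}$$

*If every region satisfies these two conditions, then*

$$\frac{h_k^2}{\Gamma\max_jH_j^2}\le\liminf_{t\to\infty}\frac{\log T_k(t)}{\log t}\le\limsup_{t\to\infty}\frac{\log T_k(t)}{\log t}\le\frac{\Gamma H_k^2}{\max_jh_j^2}. \tag{7}$$

If $h_j\ge H_j/2$ for all $j$, the exponent of $T_k(t)$ is therefore $H_k^2/\max_jH_j^2$ up to a constant factor. This factor does not depend on the number of processors, the penalty parameter $v$ or the global model. In example (1) with $b\le0.3$, we have $h_1=H$ and $H_2=1$, which gives the bound stated there.

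The loss is greatest when the best region looks flat.

**Theorem 2.** *In case (D), for each $R>0$ there are $c,C>0$ such that, for all large $t$,*

$$\frac c{\sqrt{\log N_t}}\le\sup_{\|f\|_{\mathcal H}\le R}\mathrm{err}_t(f)\le\frac C{\sqrt{\log N_t}}. \tag{8}$$

*Moreover, for any sequence $\varepsilon_t\to0$, there is a single $f$ with $\|f\|_{\mathcal H}\le R$ such that $\mathrm{err}_t(f)\ge\varepsilon_t/\sqrt{\log t}$ for infinitely many $t$.*

**Theorem 3.** *In case (S), every $f\in\mathcal H$ satisfies $\mathrm{err}_t(f)=O(\sqrt{\log\log t/\log t})$ almost surely. For each noise variance function and each $R>0$, there is a nonrandom $c>0$ such that, for all large $t$,*

$$\sup_{\|f\|_{\mathcal H}\le R}\ \mathbb P\left[\mathrm{err}_t(f)\ge\frac c{\sqrt{\log t\,\log\log t}}\right]\ge\frac12 .$$

**Proposition 1.** *In case (D), let $\mu=0$ and let the global covariance be Gaussian, with fixed parameters and fixed distinct inducing points. Then the lower bound in (8) holds without the safeguard $\|\hat y_g\|_{\mathcal H}\le M$.*

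All proofs are in the appendices.

## 5 A Modified Global Search Stage

The penalty is meant to weaken the appeal of a neighborhood once it has attracted a processor. It fails to do so because the processor usually works elsewhere in the region. The remedy is to record the selection itself:

> In (4), let $n_a(x)$ count the design points in $B(x,a)$ together with all global candidates of earlier iterations in $B(x,a)$, with repetitions.

The candidates are still not evaluated, so an iteration costs no more simulation than before.

**Theorem 4.** *With this change, $T_k(t)\ge ct$ for every $k$ and all large $t$. In case (D),*

$$\sup_{\|f\|_{\mathcal H}\le R}\mathrm{err}_t(f)=O(N_t^{-\nu/d}).$$

*In case (S), every $f\in\mathcal H$ satisfies $\mathrm{err}_t(f)=O(\sqrt{(\log t)/t})$ almost surely.*

No algorithm has a smaller worst-case order in case (D) (Bull, 2011, Theorem 1).

## 6 Summary

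In the long run, the global stage of PGLO sends processors to the regions whose local searches leave the largest gaps. These can be regions with high hills and poor minima. The resulting worst-case error is of order $(\log N)^{-1/2}$, and counting past candidates reduces it to the optimal order.

The results are asymptotic and do not contradict the short-run experiments of Wang et al. (2022). Theorem 1 determines the exponents only up to constants, and it does not describe the allocation when no region has a blunt minimum. Noise is treated only in the one-dimensional exponential model, where the kriging weights are bounded for every design.

## A Preliminary Estimates

### A.1 Bounds for the kriging standard deviation

Fix a region $D_k$ with interior $\Omega$. We use two elementary geometric facts.

- A ball of radius $r$ holding at most $n$ points contains an open ball of radius $\gamma r(n+1)^{-1/d}$ holding none.
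- If $S$ is bounded and convex, $x\in S$ and $r\le\operatorname{diam}S$, then $S\cap B(x,r)$ contains a copy of $S$ scaled by $r/\operatorname{diam}S$.

Fix a smooth $\psi$ with values in $[0,1]$ that is supported in the open unit ball and equals one on $B(0,1/2)$. For $r\le\operatorname{diam}\mathbb X$, scaling gives $\|\psi((\cdot-x)/r)\|_{\mathcal H}\le\Gamma r^{-\nu}$. Taking $r=\operatorname{dist}(x,A)$ yields

$$s(x;A)\ge\gamma\operatorname{dist}(x,A)^\nu. \tag{A.1}$$

For an upper bound we use a sampling inequality (Arcangéli et al., 2007, Theorem 4.1). On a bounded Lipschitz domain $\Omega$, let $g\in H^{\nu+d/2}(\Omega)$ vanish on a finite set $A\subset\Omega$. If the fill distance $\zeta=\sup_{x\in\Omega}\operatorname{dist}(x,A)$ is below a threshold depending only on $\Omega$ and $\nu$, then

$$\sup_\Omega|g|\le\Gamma\zeta^\nu|g|_{H^{\nu+d/2}(\Omega)},$$

with the top-order seminorm on the right. Under a dilation, the constant is unchanged and the threshold scales with the domain.

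For $x^*\in\overline\Omega$ and $0<r\le1$, put $\Omega_r=x^*+r(\Omega-x^*)$. These sets increase with $r$. Let $\eta(r)$ be the largest radius of an open ball in $\Omega_r$ that avoids $A$. By the second geometric fact, if $\eta(r)/r$ is small, then $A\cap\Omega_r$ has fill distance at most $\Gamma\eta(r)$ in $\Omega_r$. Hence there is a fixed $\gamma_1>0$ such that

$$\eta(r)\le\gamma_1r\quad\Longrightarrow\quad s(x;A)\le\Gamma\eta(r)^\nu\ \text{ for all }x\in\Omega_r. \tag{A.2}$$

Finally, for any $x_1,\dots,x_n\in D_k$,

$$s(x_i;\{x_1,\dots,x_{i-1}\})\ge\varepsilon\ \text{ for all }i\quad\Longrightarrow\quad n\le\Gamma\varepsilon^{-d/\nu}. \tag{A.3}$$

This is known (Wenzel et al., 2023; Vazquez and Petit, 2026), and we recall the proof. The quantity $s(x;A)$ is the distance in $\mathcal H$ from the kernel section at $x$ to the span of those at $A$. Applying (A.2) to a grid, all sections at points of $D_k$ lie within $\Gamma(p+1)^{-\nu/d}$ of a subspace of dimension at most $p$.

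The Gram matrix of $x_1,\dots,x_n$ is thus a matrix of rank at most $p$ plus a positive semidefinite matrix of trace at most $\Gamma n(p+1)^{-2\nu/d}$. Taking $p=\lfloor j/2\rfloor$ bounds its $j$th largest eigenvalue by $\Gamma nj^{-1-2\nu/d}$. Its determinant is the product of the squared successive distances, so $\varepsilon^{2n}\le(\Gamma n)^n(n!)^{-1-2\nu/d}$. Since $n!\ge(n/e)^n$, this proves (A.3).

### A.2 Bounds for the expected improvement

The function $E(u,s)$ is nondecreasing in both arguments, and $E(u,s)\le u^++s$. For $g\ge0$ and $s>0$,

$$\gamma s\,e^{-g^2/s^2}\le E(-g,s)\le s\,e^{-g^2/(2s^2)}. \tag{A.4}$$

To see this, put $z=g/s$ and let $\phi$ be the normal density. Then $\mathbb E(Z-z)^+\le\mathbb E[Z;Z>z]=\phi(z)$. Also $\mathbb E(Z-z)^+\ge\mathbb P[Z\ge z+1]\ge\phi(z+2)$, and $(z+2)^2/2\le z^2+4$.

### A.3 Bounds for the prediction error

Put $\delta_t=0$ in case (D), and $\delta_t=C\sqrt{\log(t+3)/(t+3)}$ with a sufficiently large $C$ in case (S). Let $A$ be the design in $D_k$ after iteration $t$. We claim that

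$$|\bar y-f|\le\delta_t\ \text{ on }A,\qquad|\hat y(x)-f(x)|\le Cs(x;A)+\delta_t\ \text{ on }D_k. \tag{A.5}$$

In case (D), this is the usual kriging error bound applied to $f-\hat y_g$, whose norm is at most $\|f\|_{\mathcal H}+M$.

In case (S), generate the noise at the $i$th distinct design point from its own standard normal sequence. Let $\bar\xi_{i,n}$ be the mean of its first $n$ terms. Then

$$\mathbb P\big[|\bar\xi_{i,n}|>2\sqrt{\log(in+1)/n}\big]\le2(in+1)^{-2},$$

which is summable over $i$ and $n$. Almost surely, therefore, $|\bar\xi_{i,n}|\le C\sqrt{\log(in+1)/n}$ for all $i,n$. The bound decreases in $n$. Since $i\le N_t$ and $n\ge\max(1,\kappa t)$, the first claim follows.

For the second claim, consider the noise-free weights $W_0=\mathbf L^{-1}\mathbf l$ for the correlation $e^{-\alpha|x-x'|}$. By the Markov property, only the nearest design point on each side of $x$ has nonzero weight. At distances $r_1$ and $r_2$, the weights are $\sinh(\alpha r_2)/\sinh(\alpha r_1+\alpha r_2)$ and $\sinh(\alpha r_1)/\sinh(\alpha r_1+\alpha r_2)$. With a neighbor on one side only, the weight is $e^{-\alpha r_1}$. Hence $\|W_0\|_1\le1$.

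The numbers $-(\mathbf L^{-1})_{ij}/(\mathbf L^{-1})_{ii}$, $j\ne i$, are the weights for predicting the $i$th design point from the others. So $\mathbf L^{-1}$ is diagonally dominant by rows. Each row of $\mathbf I+\boldsymbol\Sigma\mathbf L^{-1}$ is then dominant by a margin of at least one, and $\|(\mathbf I+\boldsymbol\Sigma\mathbf L^{-1})^{-1}\|_\infty\le1$. The weights in (2) are $W'=W_0'(\mathbf I+\boldsymbol\Sigma\mathbf L^{-1})^{-1}$, so the noise contributes at most $\max_A|\bar y-f|$ to the error.

The remaining error is at most a constant times the noisy kriging standard deviation. Since $W$ minimizes the mean squared error, comparison with $W_0$ bounds its square by $\hat s_z^2(x;A)+\max_i\Sigma_{ii}\le\chi^2s^2(x;A)+C/(t+1)$. This proves (A.5). Clipping $\hat y$ to an interval that contains the range of $f$, as Wang et al. do, preserves it.

Now write $r_j=\min_{A_j}\Delta$ and $s_j(x)=s(x;A_j)$. Let $u_j(x)=y^k_{min}-\hat y(x)$ at visit $j+1$. At least $j$ iterations precede this visit, so (A.5) gives, for a fixed $C_0$,

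$$\big|u_j(x)-(r_j-\Delta(x))\big|\le C_0s_j(x)+2\delta_j. \tag{A.6}$$

## B Proof of Lemma 1

Section B.1 finds a visit at which the largest mEI value is small, following the contraction argument of Vazquez and Petit (2026). Section B.2 converts this into coverage of the region.

### B.1 A visit with small mEI values

Let $x_j$ be the first starting point of visit $j+1$, and let $I_j$ be the supremum of (5) when it is selected. Put $p=\mathbb P[Z\ge\chi C_0]$. By (3) and (A.6),

$$mEI(x)\ge\mathbb E\big(r_j-\Delta(x)-2\delta_j+s_j(x)(Z/\chi-C_0)\big)^+\ge p\,(r_j-\Delta(x)-2\delta_j).$$

Letting $\Delta(x)\to0$ gives $I_j\ge p(r_j-2\delta_j)$. Since $x_j$ is evaluated, $(r_j-\Delta(x_j))^+\le r_j-r_{j+1}$, and so

$$I_j/2\le mEI(x_j)\le r_j-r_{j+1}+Cs_j(x_j)+2\delta_j. \tag{B.1}$$

Call an index $j\in[n/2,n)$ *good* if $s_j(x_j)\le\Gamma n^{-\nu/d}$. The set $A_j$ contains all earlier $x_i$. By (A.3), a large enough $\Gamma$ leaves at most $n/8$ indices in this range that are not good. For $n\ge4$, at least $n/4$ are therefore good.

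At a good index, the two bounds on $I_j$ give $r_{j+1}\le(1-p/2)r_j+C\omega_n$. At every index, $r_{j+1}\le r_j$. At the last good index $j$ we thus have

$$r_j\le(1-p/2)^{n/4-1}r_0+C\omega_n\le C\omega_n .$$

This proves (a). By (B.1), it also gives $I_j\le C\omega_n$.

### B.2 Coverage of the region

Keep this $j$. Fix $x\in D_k$, and write $s=s_j(x)\ge s_n(x)$ and $g=\Delta(x)+2\delta_j$. We may assume $s>0$. By (A.6), $u_j(x)\ge-g-C_0s$, so (3) and (A.4) give

$$s\exp(-2\chi^2g^2/s^2)\le CI_j\le C\omega_n .$$

Either $s\le g$, or this inequality gives $s\le C\omega_n$. This proves (b).

If $s\ge\sqrt{\omega_n}$, the same inequality gives, for large $n$,

$$2\chi^2g^2/s^2\ge\tfrac12\log(1/\omega_n)-C\ge\frac{\nu}{4d}\log n .$$

For large $n$, we also have $g\le2H$ and $\sqrt{\omega_n}\le H/\sqrt{\log n}$. The first claim of (c) follows.

By (A.1), every point of $D_k$ is now within $\zeta=\Gamma(H^2/\log n)^{1/(2\nu)}$ of $A_n$. Once $\zeta\le a/2$, the balls of radius $\zeta$ around the points of $A_n\cap B(x,a)$ cover $D_k\cap B(x,a/2)$. This set has volume at least $\gamma$ by convexity, so there are at least $\gamma\zeta^{-d}$ such points. ∎

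## C Proof of Lemma 2

Section C.1 shows that a point near the regional minimum always has an mEI value that is at least a negative power of the number of visits. Section C.2 counts the high starting points that can compete with it. Liu (2026) uses a related comparison of an empty ball with distant points for sharp optima.

### C.1 A polynomial lower bound for the largest mEI value

We claim that there is $\lambda>0$ such that, for all large $j$ and every pending set $P$ at visit $j+1$,

$$\sup_{D_k}mEI\ge j^{-\lambda}. \tag{C.1}$$

Define $\Omega_r$ and $\eta(r)$ as in Section A.1, with $A=A_j$ and $x^*$ the blunt minimizer. Since $|A_j|\le Cj$, we have $\eta(r)\ge crj^{-1/d}$. Lemma 1(c) and (A.1) show that $\eta(1)\to0$ as $j\to\infty$. We first find a radius $r$ with

$$\eta(r)\le\gamma_1r\qquad\text{and}\qquad\Delta\le C\eta(r)^\nu\ \text{ on }\Omega_r. \tag{C.2}$$

In case (D), put $\bar r=j^{-\nu/(d(\beta-\nu))}$. Let $r$ be the smallest number in $\{1,1/2,1/4,\dots\}$ such that $r\ge\bar r$ and $\eta(r)\le\gamma_1r$. It exists for large $j$, because $r=1$ qualifies. There are two possibilities.

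- If $r<2\bar r$, then $r^\beta\le C(rj^{-1/d})^\nu\le C\eta(r)^\nu$.
- Otherwise, minimality gives $\eta(r)\ge\eta(r/2)>\gamma_1r/2$, so $r^\beta\le r^\nu\le C\eta(r)^\nu$.

As $\Delta\le Cr^\beta$ on $\Omega_r$, (C.2) holds. In addition, $\eta(r)^\nu\ge c(\bar rj^{-1/d})^\nu=c\bar r^\beta$.

In case (S), take $x^*$ to be the center of a ball on which $\Delta=0$, and fix $r$ so that $\Omega_r$ lies in that ball. Then (C.2) holds for large $j$, and $\eta(r)\ge c/j$.

In both cases write $\eta=\eta(r)$. An empty ball of radius $\eta$ in $\Omega_r$ holds fewer than $q$ pending points. It therefore contains a point $x$ at distance at least $c\eta$ from $A_j\cup P$. By (A.1), $s(x;A_j\cup P)\ge c\eta^\nu$. By (A.2), (A.6) and (C.2), $u_j(x)\ge-C\eta^\nu-2\delta_j$. Hence (A.4) gives

$$mEI(x)\ge c\,\eta^\nu\exp(-C\delta_j^2/\eta^{2\nu}).$$

In case (D), this proves (C.1) with $\lambda=1+\nu\beta/(d(\beta-\nu))$. In case (S), we have $\delta_j^2/\eta^{2\nu}\le C\log j$, so (C.1) holds with a finite random $\lambda$.

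### C.2 The number of design points on high ground

By Lemma 1 and (A.6), there is $j_0$ such that the following hold for $j\ge j_0$: inequality (C.1), the bound $\chi\sup_{D_k}s_j\le1/2$, and $u_j(x)\le-h/2$ whenever $\Delta(x)\ge h$.

Suppose that a starting point $x$ with $\Delta(x)\ge h$ is selected at visit $j+1$, where $j_0\le j<n$. Put $s=s(x;A_j\cup P)$. By (C.1) and (A.4), $s>0$ and

$$\tfrac12n^{-\lambda}\le mEI(x)\le\tfrac12\exp\big(-h^2/(8\chi^2s^2)\big).$$

Thus $s^2\ge h^2/(8\chi^2\lambda\log n)$. The set $A_j\cup P$ contains all earlier starting points in the region. By (A.3), at most $\Gamma(\lambda\log n/h^2)^{d/(2\nu)}$ such starting points are selected. The first $j_0$ visits add at most $qj_0$.

Choose $B(x_0,b)\subset D_k$ on which $\Delta\ge h$. Suppose that a thread started at $x$ evaluates a point of $B(x_0,b-\rho)$. Assumption 1 gives $x'\in B(x_0,b)$ with $f(x')\le f(x)$, so $\Delta(x)\ge h$. Each such thread contributes at most $w$ points, and the initial design contributes at most $n_0$. ∎

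## D Proof of Lemma 3

Let $\mathcal Z$ consist of the inducing points and the earlier candidates of the current iteration, so $|\mathcal Z|\le m+q$. By (2), $\hat s_g(x)$ is at most $\sigma$, and it is at least the noise-free global kriging standard deviation given $\mathcal Z$.

The latter is bounded below whenever $\operatorname{dist}(x,\mathcal Z)$ is. For a Matérn covariance, this follows as in (A.1). For a Gaussian covariance $R_g$ and $x\notin\mathcal Z$, consider

$$y\mapsto R_g(y,x)\prod_{z\in\mathcal Z}\frac{\langle y-z,x-z\rangle}{|x-z|}.$$

This function vanishes on $\mathcal Z$. It is a combination, with bounded coefficients, of derivatives of $R_g(\cdot,x)$ of order at most $m+q$, so its norm in the global reproducing kernel space is bounded. The noise-free standard deviation at $x$ is therefore at least

$$c\prod_{z\in\mathcal Z}|x-z|. \tag{D.1}$$

Let $x_0$ attain $\ell_t$. The set $\mathbb X\cap B(x_0,b-\rho-a)$ contains a ball of fixed radius, and hence a point $x$ with $\operatorname{dist}(x,\mathcal Z)\ge c$. At this point $n_a(x)\le\ell_t+q$, and the EI factor in (4) is at least $E(-M,c)>0$. Everywhere, that factor is at most $M+\sigma$. Consequently

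$$\pi(n_a(x^g))\ge c\,\pi(\ell_t+q).$$

Since $\tfrac12e^{-n/v}\le\pi(n)\le e^5e^{-n/v}$, part (a) follows.

Apply (a) at the last visit to $D_k$ up to iteration $t$. As $\ell_t$ is nondecreasing,

$$\min_{x\in D_k}\big|A_{T_k(t)-1}\cap B(x,a)\big|\le\ell_t+C. \tag{D.2}$$

Some region has at least $t/K$ visits, so Lemma 1(c) and (D.2) give $\ell_t\ge c(\log t)^{d/(2\nu)}$ for large $t$. Every region contains a ball of radius $b$, so $\ell_t\le n_0+qwT_k(t)$ for every $k$. This proves (b). ∎

## E Proof of Theorem 1

By Lemma 3(b), all $T_k(t)$ tend to infinity. Fix $H>H_k$ and $0<h<h_j$. Applying Lemma 1(c), (D.2) and Lemma 2 in turn gives, for large $t$,

$$\gamma\left(\frac{\log(T_k(t)-1)}{H^2}\right)^{d/(2\nu)}\le\ell_t+C\le C+\Gamma\left(\frac{\log T_j(t)}{h^2}\right)^{d/(2\nu)}.$$

Let $t\to\infty$, and then let $H\downarrow H_k$ and $h\uparrow h_j$. This proves (6).

The upper bound in (7) follows from $T_j(t)\le t$. The lower bound follows from $t\le K\max_jT_j(t)$ and from (6) with $j$ and $k$ exchanged. ∎

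## F Proofs of Theorems 2 and 3

### F.1 The upper bounds

Let $D_k$ contain a global minimizer. By Lemma 1(a) and (A.5),

$$\mathrm{err}_t(f)\le C\omega_{T_k(t)}+2\delta_t. \tag{F.1}$$

Both upper bounds follow from Lemma 3(b), since $\log N_t=\log t+O(1)$.

### F.2 Objectives that starve a region

Call $f$ a *trap* if it has two properties:

1. The region $D_1$ has a blunt minimum and $h_1>0$.
2. The function $f$ equals its global minimum on disjoint open balls $U_1,\dots,U_J\subset D_2$, and every $B(x,a)$ with $x\in D_2$ contains one of them.

To construct a trap, take a smooth $f_0\ge0$ that has compact support in the interior of $D_1$ and is positive on a closed ball of radius $b$. Scale it so that $\|f_0\|_{\mathcal H}=R/2$. It vanishes on an open ball in $D_1$ and on all of $D_2$. For the $U_i$, take small balls around finitely many interior points that form an $a/2$-net of $D_2$.

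For any trap, Lemma 1(b) and (A.1) show that, after $n$ visits to $D_2$, each point of each $U_i$ is within $C\omega_n^{1/\nu}$ of the design. For large $n$, each $U_i$ therefore holds at least $c\,\omega_n^{-d/\nu}$ design points. Lemma 2, applied to $D_1$, gives $\ell_t\le C(\log t)^{d/(2\nu)}$. It follows from (D.2) that, for large $t$,

$$T_2(t)\le C(\log t)^{d/(2\nu)}\ \text{ in case (D)},\qquad T_2(t)\le C\log t\,\log\log t\ \text{ in case (S)}. \tag{F.2}$$

### F.3 The lower bounds with exact observations

We hide a minimum between the design points, as in the lower bound of Bull (2011). Fix a trap $f$ and a number $R'>0$, and let $t$ be large. By (F.2), each $U_i$ contains an open ball, with center $y_i$ and radius $r=c(\log t)^{-1/(2\nu)}$, that is not sampled by iteration $t$. Put

$$\tilde f=f-cR'r^\nu\sum_{i=1}^J\psi\big((\cdot-y_i)/r\big),$$

where $c$ is independent of $t$ and small enough that $\|\tilde f-f\|_{\mathcal H}\le R'$.

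Any objective that agrees with $f$ outside these balls produces the same first $t$ iterations. Hence

$$\mathrm{err}_t(\tilde f)\ge\min f-\min\tilde f=\frac{c(f,R')}{\sqrt{\log t}}.$$

Taking $f=f_0$ and $R'=R/2$ proves the lower bound in (8).

The function $\tilde f$ is again a trap, with the open balls of radius $r/2$ around the $y_i$. We can therefore repeat the construction. Obtain $f_{i+1}$ from $f_i$ with $R'=2^{-i-2}R$, at a time $t_i>t_{i-1}$ so large that $\varepsilon_{t_i}\le c(f_i,R')$. The $f_i$ decrease to a limit $f_\infty$ with $\|f_\infty\|_{\mathcal H}\le R$.

All changes made after $f_i$ lie in balls that the run on $f_i$ has not sampled by time $t_i$. So the runs on $f_i$ and $f_\infty$ agree up to that time, and

$$\mathrm{err}_{t_i}(f_\infty)\ge\min f_i-\min f_{i+1}\ge\varepsilon_{t_i}/\sqrt{\log t_i}.$$

This completes the proof of Theorem 2. ∎

### F.4 The lower bound with noise

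Run the algorithm on $f_0$. The constant in (F.2) is finite almost surely. There is therefore a nonrandom $C_1$ such that, for every large $t$, with probability at least $3/4$ the region $D_2$ holds at most $L=\lceil C_1\log t\,\log\log t\rceil$ design points.

Divide $D_2$ into $4L$ open intervals of equal length. On this event, at least three quarters of them are unsampled. By averaging, some fixed interval is unsampled with probability at least $9/16$.

Subtract from $f_0$ a multiple of a rescaled $\psi$ supported in that interval, with norm at most $R/2$ and depth $cL^{-1/2}$. Use the same noise variables for both objectives. Whenever the run on $f_0$ misses the interval, the two runs coincide, and the error for the new objective is at least $cL^{-1/2}$. This completes the proof of Theorem 3. ∎

## G Proof of Proposition 1

Consider an auxiliary algorithm that replaces the trend in $\hat y$ by zero whenever its $\mathcal H$-norm exceeds one. It satisfies Assumption 3(d). Run it on the trap $f=\theta f_0$, where $0<\theta\le1$. We show that the trend computed from (2) always has norm at most $C\theta$. All constants below are independent of $\theta$ and $t$.

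Let $\mathcal Z$ be the set of inducing points, and let $V$ be the span of the functions $R_g(\cdot,z)$, $z\in\mathcal Z$, with the global kernel norm $\|\cdot\|_g$. By (2), $\hat y_g$ minimizes over $u\in V$

$$F(u)=\|u\|_g^2+\sum_x\frac{(f(x)-u(x))^2}{\Lambda(x)}.$$

The sum runs over the design, and a term with $\Lambda(x)=0$ is read as a constraint.

Let $u_0\in V$ interpolate $f$ on $\mathcal Z$. Then $f-u_0$ is $C\theta$-Lipschitz and vanishes on $\mathcal Z$. By (D.1), $\Lambda(x)\ge c\operatorname{dist}(x,\mathcal Z)^2$. Hence

$$F(\hat y_g)\le F(u_0)\le C\theta^2(t+1). \tag{G.1}$$

In each region, fix an open ball on which $f_0=0$. Let $U$ be this ball in a region with at least $t/K$ visits. By Lemma 1(b) and (A.1), each point of $U$ is within $Ct^{-1/d}$ of the design for large $t$.

A nonzero element of $V$ is analytic and cannot vanish identically on $U$. The unit sphere of $V$ is compact and its elements are uniformly Lipschitz. So every $u\in V$ satisfies $|u|\ge c\|u\|_g$ on some ball of radius $c$ in $U$. For $t\ge t_0$, that ball holds at least $ct$ design points. As $f=0$ there and $\Lambda\le\sigma^2$, we get $F(u)\ge ct\|u\|_g^2$. For $t<t_0$ we use $F(u)\ge\|u\|_g^2$. In both cases (G.1) gives $\|\hat y_g\|_g\le C\theta$.

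All norms on $V$ are equivalent, so for small $\theta$ the replacement never occurs. The algorithm without the safeguard then has the same run on $\theta f_0$, and (F.2) holds for it. The first construction in Section F.3 uses only that run, so it gives the lower bound. ∎

## H Proof of Theorem 4

Define $\ell_t$ with the new counts. The proof of Lemma 3(a) is unchanged, and Lemma 1 does not depend on how regions are selected.

Cover $\mathbb X$ by a fixed number $J$ of sets of diameter at most $a$. One of them contains the first candidate of at least $t/J$ of the first $t$ iterations. When the last of these candidates was selected, its count $n_a$ was at least $t/J-1$. Lemma 3(a) gives $\ell_t\ge t/J-C$.

Each region $D_k$ contains a ball of radius $b$. Counted points are added to $D_k$ only during its visits, at most $q(w+1)$ at a time. Thus

$$t/J-C\le\ell_t\le n_0+q(w+1)T_k(t),$$

and $T_k(t)\ge ct$ for large $t$. Both error bounds now follow from (F.1). ∎
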